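\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsfonts,latexsym}
\usepackage[margin=1in]{geometry}

\newcommand{\cF}{{\mathcal F}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\HWR}{\textup{HWR}}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\parskip 1ex

\title{Handshakes versus Acknowledgments:\\ Routing up to Capacity in Multi-hop Radio Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much of the capacity of a synchronous multi-hop radio network a distributed protocol can use when an adversary injects the packets and fixes their routes. The answer depends on the hearing control.

With proactive hearing control, implemented as one request and one clearance slot per round, every load strictly below capacity can be sustained. We give a single randomized protocol whose expected backlog and expected packet delay stay bounded on every network, against every adaptive adversary of such a load. The bounds depend on the network and on the adversary's parameters. The control slots are taken to have negligible duration, but they are subject to collisions. The protocol needs no transmission oracle, no collision detection, and no knowledge of the network or the traffic. Nodes exchange no queue lengths, and read from a packet only its next node and its hop count.

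With purely reactive hearing control, in which there are no control messages and only the sender of a packet learns whether it was heard, no protocol guarantees more than an $O(\log^2 n/n)$ fraction of capacity on $n$-node networks of unknown topology. This holds even with a global clock and shared randomness, and round-robin guarantees $1/n$. If the topology is known, the guaranteed fraction is still $O(n^{-0.138})$.
\end{abstract}

\section{Introduction}

A radio network has one channel, and a node hears a message only when exactly one of its neighbors transmits. Its links therefore have no capacities of their own, since what one link can carry depends on what the others do. A routing protocol has to decide which links transmit together, as well as which packets they carry.

Chlebus, Cholvi and Kowalski~\cite{CCK} proposed a model for this problem under adversarial traffic. They divide a protocol into a \emph{transmission policy}, which says when a node transmits, a \emph{scheduling policy}, which chooses the packet, and a \emph{hearing control}. The hearing control is \emph{proactive} if a handshake tells the sender beforehand that it will be heard, and \emph{reactive} if an acknowledgment tells it afterwards. The transmission policy is left to an oracle that lets every link succeed once in every $h$ rounds, and stability is studied for injection rates up to $1/h$.

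The threshold $1/h$ can be far below what the network is able to carry. In a star with $n$ nodes the center hears one leaf at a time, so $h\ge n-1$, although a single busy leaf could send a packet in every round. In wireline networks, by contrast, a universally stable protocol is one local rule that works on every network at every load below capacity. This raises two questions. Is there such a rule for radio networks, with no oracle? And does the answer depend on the hearing control?

\paragraph{Related work.}
Adversarial queueing was introduced by Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}. The latter showed that several local policies, including Nearest-To-Source (NTS), are universally stable in wireline networks. Andrews and Zhang~\cite{AZ} treated multi-hop wireless networks with adversarial channels and no interference between nodes. For radio networks, Cholvi et al.~\cite{CGJK} gave packet-oblivious transmission schedules, whose guaranteed rates depend on the degree or the chromatic number of the conflict graph.

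The back-pressure protocol of Tassiulas and Ephremides~\cite{TE} is stable up to capacity, and it remains so under adversarial traffic~\cite{AJS,LJA}. It keeps a queue for each route or destination, compares these queues between neighbors, and solves a global optimization problem. If the comparisons are dropped and links are weighted by their queue lengths, multi-hop traffic can cause instability~\cite{BDW21}. For stochastic traffic with fixed rates, per-route queues can be avoided by the proportional scheduler~\cite{BDW17} or by the schemes of Ji, Joo and Shroff~\cite{JJS}. The latter are the closest to our positive result, and they already give priority to packets with small hop counts. Their link weights come from long-run averages of the arrivals, which need not converge under an adversary. Their random-access versions are analyzed under an assumption of time-scale separation.

Random access in which a link with a long queue holds the channel for a long time was developed by Jiang and Walrand~\cite{JW} and by Rajagopalan, Shah and Shin~\cite{RSS,SS}. Ni, Tan and Srikant~\cite{NTS} implemented it with a handshake. Shah, Shin and Tetali~\cite{SST} reached capacity for single-hop traffic with carrier sensing and no message exchange, and noted that their result extends to adversarial arrivals with a fixed rate for each queue. We take from this line of work the holding mechanism, the use of slowly growing weights, and the plan of comparing the schedule with a product-form distribution.

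On the negative side, Kesselheim~\cite{Kes} showed that acknowledgment-based protocols without a global clock lose a nearly linear factor in the SINR model. As in our bounds, the cause is that a sender gets no feedback from the links it disturbs. To handle a global clock we use ideas from on-line graph coloring: the random construction of Halld\'orsson and Szegedy~\cite{HS}, and the graph products of Bartal, Fiat and Leonardi~\cite{BFL}.

\paragraph{Our results.}
We measure traffic by its \emph{load} $\rho$, scaled so that any traffic that a clairvoyant centralized schedule can serve with bounded queues has load at most~$1$. As in~\cite{CCK}, routes are fixed at injection and control messages take negligible time.

Our first result is a rule for weighting links. If $Q_{e,k}$ packets are waiting to cross link $e$ as one of their first $k$ hops, then the weight of $e$ is
\[
w_e=\max_{k\ge1}\ \bigl(\log_2(2+Q_{e,k})\bigr)^{1/(k+1)} .
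\]
A protocol that serves links of nearly maximum total weight, and chooses packets by NTS, is stable at every load $\rho<1$ (Theorem~\ref{thm:general}). The difficulty with multi-hop traffic is that a link cannot see the packets that are still on their way to it. Such packets wait upstream with smaller hop counts, where they are weighted with larger exponents. As a result, counting them would change the weight of the link by much less than the largest weight in the network.

We then implement this rule with one handshake per round (Theorem~\ref{thm:proactive}). For every network and every $\rho<1$, the backlog and the packet delays have stretched-exponential tails, uniformly in time, against adaptive adversaries. The constants depend on the network and are very large. We know of no earlier protocol, even a centralized one, that is stable up to capacity on all radio networks under adversarial traffic while reading only the next node and the hop count of each packet. If nodes may flood control messages, a deterministic implementation keeps the backlog bounded in every execution (Theorem~\ref{thm:flood}).

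Finally we consider protocols with no control messages and with acknowledgments seen only by the sender. In unknown topologies they guarantee only load $O(\log^2 n/n)$ (Theorem~\ref{thm:unknown}), so round-robin is optimal among them up to a factor $O(\log^2 n)$. In known topologies they guarantee only load $O(n^{-0.138})$ (Theorem~\ref{thm:known}).

Section~\ref{sec:prelim} gives the model. Section~\ref{sec:general} analyzes the weights. Sections~\ref{sec:proactive} and~\ref{sec:reactive} treat the two kinds of hearing control, and Section~\ref{sec:conclusions} concludes. The deterministic protocols are in Appendix~\ref{sec:oracles}.

\section{Technical Preliminaries}
\label{sec:prelim}

We first describe the networks, and then the adversaries and the notion of stability. All logarithms are to base~$2$.

\subsection{Model}

\subsubsection{Transmissions}

A network is a connected simple graph $G$ with $n\ge2$ nodes, named $0,\dots,n-1$. Each edge gives two directed \emph{links}, and $m$ is the number of links. A link $(u,v)$ has \emph{tail} $u$ and \emph{head} $v$.

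Time proceeds in synchronous rounds $t=0,1,\dots$. A round consists of the injections, at most two control slots, and one data slot. In any slot, a node \emph{hears} a message if it does not transmit and exactly one of its neighbors does. It cannot tell a collision from silence. A message in the data slot carries one packet.

A set of links is \emph{feasible} if no two of its links share a node and the tail of no link is adjacent to the head of another. These are exactly the sets of links that can carry packets in the same round. Let $\Lambda$ be the convex hull of their indicator vectors. Subsets of feasible sets are feasible, so $\Lambda$ contains every nonnegative vector dominated by one of its members. For a vector $y$ and a set of links $\sigma$, we write $y(\sigma)=\sum_{e\in\sigma}y_e$.

\subsubsection{Routing}

Each packet is injected with a route, which is a simple path of at least one and at most $d=n-1$ links. It advances when the next node of the route hears it, and it leaves the network at the end of the route. A packet that waits for the $j$th link of its route has \emph{hop index} $j$. We regard the queue of a node as divided according to the next link. Policy NTS chooses a waiting packet of smallest hop index, with ties broken arbitrarily. The network is initially empty.

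\subsection{Network Stability}

For an interval $\tau$ of rounds, let $A_e(\tau)$ be the number of packets injected during $\tau$ whose route contains $e$. An adversary has \emph{type} $(b,\rho)$, with \emph{burstiness} $b$ and \emph{load} $\rho$, if in every execution
\begin{equation}\label{eq:adv}
A(\tau)\in(\rho|\tau|+b)\,\Lambda\qquad\text{for every interval }\tau .
\end{equation}
The adversary is adaptive. Its injections may depend on everything that happened in earlier rounds, including the random choices of the nodes.

Let $Q(t)$ be the number of packets in the network at the start of round $t$. Suppose that some schedule keeps $Q(t)\le B$ for all $t$. Every hop counted in $A(\tau)$ is either made during $\tau$ or is one of at most $dB$ hops outstanding at its end. Hence the injections have type $(dB,1)$. In this sense load $1$ is the capacity of the network.

A protocol is \emph{stable} against an adversary if $\sup_t\Ex\,Q(t)<\infty$. When both are deterministic, this is the boundedness required in~\cite{CCK}. The \emph{efficiency} of a protocol, for a given $n$, is the supremum of the loads $\rho$ at which it is stable on all $n$-node networks against all adversaries of any burstiness. It is at most $1$, since a higher load can overload a single link.

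\section{A general result}
\label{sec:general}

In this section we give a sufficient condition for stability that does not depend on the hearing control. Fix $G$, $b$ and $\rho<1$. Here, in Section~\ref{sec:proactive} and in the Appendix, constants and $O(\cdot)$ terms may depend on these three, but not on the time or the execution. By~\eqref{eq:adv}, at most $b+1$ packets that use a given link are injected in one round.

For $k\ge1$ and $q\ge0$, let $f_k(q)=(\log(2+q))^{1/(k+1)}$. This is at least $1$, increasing in $q$ and nonincreasing in $k$. Since $2+q+q'\le(2+q)(2+q')$ and roots are subadditive,
\begin{equation}\label{eq:sub}
|f_k(q)-f_k(q')|\le f_k(|q-q'|).
\end{equation}

\begin{definition}
Let $Q_{e,k}$ be the number of packets waiting for link $e$ with hop index at most $k$. Let $W_{e,k}$ be the number of packets anywhere in the network that have $e$ among the first $k$ links of their route and have not yet crossed it. The \emph{weight} and the \emph{virtual weight} of $e$ are
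\[
w_e=\max_{1\le k\le d}f_k(Q_{e,k}),\qquad z_e=\max_{1\le k\le d}f_k(W_{e,k}).
\]
\end{definition}

If no packet waits for $e$ then $w_e=1$. Otherwise it suffices to let $k$ range up to the largest hop index present. So the tail of $e$ can compute $w_e$ without knowing $d$. The virtual weights are used only in the analysis.

Fix a round $t_0$ and a history up to its start. Let $y_e$ be the value of $z_e$ at that moment, and put
\[
Y=\max_e y_e,\qquad M=\max_{\sigma\text{ feasible}}y(\sigma),\qquad T=\bigl\lceil 2^{Y^{3/2}}\bigr\rceil,\qquad \gamma=\max\Bigl\{\frac34,\frac d{d+1}\Bigr\}.
\]
Then $1\le Y\le M\le mY$ and $\gamma<1$. The rounds $t_0,\dots,t_0+T-1$ form the \emph{window} of $t_0$.

\begin{lemma}\label{lem:weights}
There is a constant $c_1\ge1$ such that, with $\eta=c_1Y^\gamma$, the following hold at every moment of rounds $t_0,\dots,t_0+T$, for all $e$ and all $k\le d$:

(a) $|z_e-y_e|\le\eta$ and $|w_e-y_e|\le\eta$;

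(b) if $Q_{e,k}=0$ then $f_k(W_{e,k})\le\eta$.
\end{lemma}

\begin{proof}
In one round $W_{e,k}$ rises by at most $b+1$ and falls by at most $1$. It therefore stays within $\Delta=(b+1)(T+1)$ of its value at $t_0$. By~\eqref{eq:sub}, $|z_e-y_e|\le f_1(\Delta)=O(Y^{3/4})$.

We have $W_{e,1}=Q_{e,1}$. For $k\ge2$, a packet counted in $W_{e,k}$ but not in $Q_{e,k}$ waits for an earlier link $e'$ of its route, with hop index at most $k-1$. At $t_0$ we had $f_{k-1}(W_{e',k-1})\le Y$, and so $W_{e',k-1}\le2^{Y^k}$. Consequently
\[
0\le W_{e,k}-Q_{e,k}\le\sum_{e'}W_{e',k-1}\le m\bigl(2^{Y^k}+\Delta\bigr)=O\bigl(2^{Y^k}\bigr).
\]
Thus $f_k(W_{e,k}-Q_{e,k})=O(Y^{k/(k+1)})=O(Y^\gamma)$ for all $k\le d$. This gives~(b). By~\eqref{eq:sub} it also gives $|z_e-w_e|=O(Y^\gamma)$, which completes~(a).
\end{proof}

Let $g_k(x)=2^{x^{k+1}}-2$, for $x\ge1$, be the inverse of $f_k$. We use the potential
\[
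\Phi=\sum_e\Phi_e,\qquad \Phi_e=\int_1^\infty h_e(x)\,dx,\qquad h_e(x)=\max_{k\le d}\bigl(W_{e,k}-g_k(x)\bigr)^+ ,
\]
and write $\Phi(t)$ for its value at the start of round $t$. Note that $h_e(x)>0$ exactly when $x<z_e$. The term $\Phi_e$ changes only when a packet that uses $e$ is injected, or when a packet crosses $e$.

At $t_0$ some $W_{e,k}$ equals $g_k(Y)$. If $Y\ge3$, then $h_e(x)\ge g_k(Y)-g_k(2)\ge2^{Y^2-1}$ for $1\le x\le2$. Hence
\begin{equation}\label{eq:large}
\Phi(t_0)\ge2^{Y^2-1}\qquad\text{if }Y\ge3 .
\end{equation}

\begin{lemma}\label{lem:potential}
During the window, the injection of a packet that uses $e$ raises $\Phi_e$ by an amount between $0$ and $y_e+\eta$. A crossing of $e$ lowers $\Phi_e$ by an amount between $0$ and $y_e+\eta$. If the crossing packet was chosen by NTS among those waiting for $e$, the decrease is at least $y_e-2\eta$.
\end{lemma}

\begin{proof}
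Either event moves all the numbers $W_{e,k}$ in the same direction, each by at most $1$. The same is then true of $h_e(x)$. By Lemma~\ref{lem:weights}(a), $h_e(x)=0$ for $x\ge y_e+\eta$ both before and after the event. This proves the first two claims.

Consider a crossing chosen by NTS, and let $\eta<x<y_e-\eta$. After the crossing $h_e(x)$ is positive. Let $k$ attain the maximum in its definition. Then $f_k(W_{e,k})>x>\eta$ after the crossing, and so also before it. By Lemma~\ref{lem:weights}(b), $Q_{e,k}$ was positive. So NTS chose a packet of hop index at most $k$, and $W_{e,k}$ fell by $1$. It follows that $h_e(x)$ fell by at least $1$. Integrating over $x$ proves the last claim.
\end{proof}

Let $\sigma_t$ be the set of links that are crossed in round $t$ by a packet chosen by NTS.

\begin{definition}
A protocol \emph{follows the weights} if there is a constant $c_2$ such that, for every adversary of type $(b,\rho)$, every $t_0$ and every history up to $t_0$ with $Y\ge c_2$,
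\begin{equation}\label{eq:follow}
\frac1T\,\Ex\sum_{t=t_0}^{t_0+T-1}y(\sigma_t)\ \ge\ M-c_2Y^\gamma ,
\end{equation}
where the expectation is conditioned on that history. It follows the weights \emph{surely} if~\eqref{eq:follow} holds in every execution without the expectation.
\end{definition}

\begin{theorem}\label{thm:general}
Let $\rho<1$. If a protocol follows the weights, then there are $C,c>0$, depending only on $G$, $b$, $\rho$ and $c_2$, such that against every adversary of type $(b,\rho)$
\[
\Pr[Q(t)>x]\le C\exp(-c\sqrt x)\qquad\text{for all }t,x\ge0 .
\]
If it follows the weights surely, then $Q(t)\le C$ for all $t$ in every execution.
\end{theorem}

\begin{proof}
Consider a window with $Y\ge c_2$. By~\eqref{eq:adv} and Lemma~\ref{lem:potential}, the injections raise $\Phi$ by at most $(\rho T+b)(M+m\eta)$. By~\eqref{eq:follow} and the same lemma, the crossings lower it by at least $T(M-c_2Y^\gamma-2m\eta)$ in expectation. Since $b(M+m\eta)/T=O(1)$, the expected change is at most $T(-(1-\rho)M+O(Y^\gamma))$. As $M\ge Y$, there is a constant $Y_0\ge\max\{3,c_2\}$ such that
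\begin{equation}\label{eq:drift}
\Ex[\Phi(t_0+T)-\Phi(t_0)]\le-T\qquad\text{if }Y\ge Y_0 .
\end{equation}
Lemma~\ref{lem:potential} also gives a bound $D=O(TY)=2^{O(Y^{3/2})}$, with $D\ge1$, on $|\Phi(t_0+T)-\Phi(t_0)|+T/2$. By~\eqref{eq:large}, we may enlarge $Y_0$ so that $2D^2\le\sqrt{\Phi(t_0)}$ whenever $Y\ge Y_0$.

Define \emph{epochs} as follows. Round $0$ is an epoch. An epoch $s$ is \emph{calm} if its value of $Y$ is less than $Y_0$, and then the next epoch is $s+1$. Otherwise the next epoch is the first round after the window of $s$. Round $0$ is calm. At a calm epoch $s$ all $W_{e,k}$ are at most $g_d(Y_0)$, so $Q(s)$ and $\Phi(s+1)$ are $O(1)$.

Condition on a history in which $s$ is a calm epoch. Let $s+1=s_1<s_2<\cdots$ be the later epochs, and put
\[
X_i=\Phi(s_i)+\frac{s_i-s}2,\qquad \psi(x)=\exp(\sqrt x).
\]
Suppose that $s_i$ is not calm, and condition on the history up to $s_i$. Write $x=X_i$ and $\xi=X_{i+1}-X_i$. Then $\Ex\,\xi\le-1/2$ by~\eqref{eq:drift}, and $|\xi|\le D$ with $2D^2\le\sqrt x$. For $|x'-x|\le D$ we have $x'\ge x/2$ and $\sqrt{x'}\le\sqrt x+1/4$, so $\psi''(x')\le\psi(x')/(4x')\le\psi(x)/x$. Taylor's formula gives
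\[
\Ex\,\psi(x+\xi)\le\psi(x)\Bigl(1-\frac1{4\sqrt x}+\frac{D^2}{2x}\Bigr)\le\psi(x).
\]
Therefore $\psi(X_i)$, stopped at the first calm epoch after $s$, is a nonnegative supermartingale with initial value $O(1)$. If there is no calm epoch in $(s,s+u]$, then the stopped sequence $X_i$ reaches $u/2$. By the maximal inequality, this has probability $O(\exp(-\sqrt{u/2}))$.

Now fix $t$. The last calm epoch not after $t$ equals $t-u$ with probability $O(\exp(-\sqrt{u/2}))$, and in that case $Q(t)\le O(1)+m(b+1)u$. Summing over $u$ proves the tail bound.

If the protocol follows the weights surely, then~\eqref{eq:drift} holds without the expectation. Since $\Phi\ge0$, a calm epoch $s$ is followed by another within $1+\Phi(s+1)=O(1)$ rounds. So $Q(t)=O(1)$.
\end{proof}

\section{Results for proactive hearing control}
\label{sec:proactive}

In this section we show that one handshake per round is enough to follow the weights.

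\subsection{Hop-Weighted Reservation (HWR)}

At the start of a round some links are \emph{reserved}, and both ends of a reserved link know it. All other nodes are \emph{free}. Initially no link is reserved. A control message contains only the names of its sender and its addressee. After the injections, a round proceeds as follows.

\begin{enumerate}
\item \emph{Request slot.} The tail of each reserved link sends a request to its head. Each free node with a nonempty queue becomes a \emph{candidate} with probability $1/2$. A candidate picks uniformly one of the links for which it holds a packet, and sends a request to the head of that link.

\item \emph{Clearance slot.} The head of each reserved link sends a clearance to its tail, whether or not it heard the request. A free node that heard a request addressed to itself sends a clearance to the requester.

\item \emph{Data slot.} The link picked by a candidate is \emph{newly active} if the candidate heard a clearance addressed to itself. A link is \emph{active} if it is reserved or newly active. The tail of each active link $e$ sends one of the packets waiting for $e$. It uses NTS if $e$ is reserved, and takes the first packet in order of arrival if $e$ is newly active.

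If this is the only packet waiting for $e$, the tail \emph{releases} $e$. Otherwise it releases $e$ with probability $2^{-w_e}$, where $w_e$ is evaluated just before the data slot. The decision is sent as one bit with the packet. The links reserved in the next round are the active links that were not released.
\end{enumerate}

All random choices use fresh independent coins. The use of arrival order on newly active links serves only to bound the delays. Let $\pi_t$ be the set of links reserved at the start of round $t$.

\begin{lemma}\label{lem:handshake}
In every round the active links form a feasible set, so every packet sent is heard and $\pi_t\subseteq\sigma_t$. If there is exactly one candidate, and it picks a link $e$ such that $\pi_t\cup\{e\}$ is feasible, then $e$ becomes newly active.
\end{lemma}

\begin{proof}
By induction, $\pi_t$ is feasible. Distinct active links have distinct tails, and all these tails transmitted in the request slot. We check that the head of each active link hears its tail in the data slot.

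Let $(u,v)$ be newly active. Only $v$ can address a clearance to $u$, so $v$ heard the request of $u$. Hence neither $v$ nor another neighbor of $v$ transmitted in the request slot, and none of them transmits in the data slot.

Let $(u,v)$ be reserved. Then $v$ sends no packet, and it is adjacent to the tail of no other reserved link. In the clearance slot $v$ transmits a message addressed to $u$. A candidate adjacent to $v$ hears that message or nothing, so it sends no packet. This proves the first claim.

For the second, let $e=(u,v)$. By feasibility, $v$ is free and is adjacent to the tail of no reserved link. So $v$ hears the request and answers. The only other clearances come from heads of reserved links, and none of these is $u$ or a neighbor of $u$. So $u$ hears the answer.
\end{proof}

\subsection{Stability of HWR}

Fix a window, and condition throughout on the history before it. Call a link \emph{heavy} if $y_e>\eta+2$, and \emph{light} otherwise. By Lemma~\ref{lem:weights}, during rounds $t_0,\dots,t_0+T$ a light link has $w_e\le2\eta+2$. A heavy link has $w_e>2$, so at least two packets are waiting for it.

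Let $\Omega$ be the family of feasible sets of heavy links, and let $S_t\in\Omega$ be the set of heavy links in $\pi_t$. The process $S_t$ need not be a Markov chain, because it depends on the light links and on the adversary. We only use the following bounds on its transitions.

\begin{lemma}\label{lem:steps}
There is $\Gamma=2^{O(\eta)}$, with $\Gamma\ge1$, such that for every round $t$ of the window, every history up to the start of $t$ with $S_t=\alpha$, and every $\beta\in\Omega$,
\[
\Pr[S_{t+2}=\beta\mid\text{history}]\le\Gamma\,2^{-y(\alpha\setminus\beta)} .
\]
If $\alpha$ and $\beta$ differ in exactly one link, this probability is also at least $\Gamma^{-1}2^{-y(\alpha\setminus\beta)}$.
\end{lemma}

\begin{proof}
Implement the release coins by independent variables $U_{e,s}$, uniform on $[0,1]$. An active heavy link $e$ is released in round $s$ exactly when $U_{e,s}\le2^{-w_e}$. If $S_{t+2}=\beta$, then each $e\in\alpha\setminus\beta$ is released in round $t$ or $t+1$, so $\min\{U_{e,t},U_{e,t+1}\}\le2^{\eta-y_e}$. The probability of this is at most $2^{m(\eta+1)}2^{-y(\alpha\setminus\beta)}$.

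For the lower bound, require that in round $t$ there is no candidate, all light reserved links are released, and no heavy link is released. Whatever is injected, this has probability at least $2^{-n}2^{-m(2\eta+2)}2^{-m}$, and it gives $\pi_{t+1}=\alpha$.

If $\beta=\alpha\cup\{e\}$, the tail of $e$ is now free. Require that in round $t+1$ it is the only candidate, it picks $e$, and no link is released. This has probability at least $2^{-n-m}/n$, and $\pi_{t+2}=\beta$ by Lemma~\ref{lem:handshake}.

If $\beta=\alpha\setminus\{e\}$, require that in round $t+1$ there is no candidate and that $e$ alone is released. This has probability at least $2^{-n-m}2^{-y_e-\eta}$.
\end{proof}

\begin{lemma}\label{lem:follows}
\HWR\ follows the weights.
\end{lemma}

\begin{proof}
Assume $Y\ge m^2$, so that $T\ge2^{mY}\ge2^M$. Let $K=|\Omega|\le2^m$ and $M'=\max_{\alpha\in\Omega}y(\alpha)$. Removing the light links from a feasible set shows that $M'\ge M-m(\eta+2)$. If $K=1$ then $M=O(\eta)$ and~\eqref{eq:follow} is trivial, so let $K\ge2$. With sums over the rounds of the window, define
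\[
\mu(\alpha)=\frac1T\sum_t\Pr[S_t=\alpha],\qquad
F(\alpha,\beta)=\frac1T\sum_t\Pr[S_t=\alpha,\ S_{t+2}=\beta],
\]
and put $\varphi(\alpha)=\mu(\alpha)2^{-y(\alpha)}$. By Lemma~\ref{lem:steps},
\[
F(\alpha,\beta)\le\Gamma\varphi(\alpha)2^{y(\alpha\cap\beta)}
\qquad\text{and}\qquad
F(\alpha,\beta)\ge\Gamma^{-1}\varphi(\alpha)2^{y(\alpha\cap\beta)},
\]
the first for all pairs and the second for pairs that differ in one link.

Let $\cF$ be a nonempty proper subfamily of $\Omega$. The net flow out of $\cF$ telescopes:
\begin{equation}\label{eq:cut}
\sum_{\alpha\in\cF,\ \beta\notin\cF}\bigl(F(\alpha,\beta)-F(\beta,\alpha)\bigr)
=\frac1T\sum_t\bigl(\Pr[S_t\in\cF]-\Pr[S_{t+2}\in\cF]\bigr)\le\frac2T .
\end{equation}
Let $\kappa\ge0$ be the maximum of $y(\alpha\cap\beta)$ over $\alpha\in\cF$ and $\beta\in\Omega\setminus\cF$. Take a maximizing pair, and go from $\alpha$ to $\beta$ by first deleting the links of $\alpha\setminus\beta$ and then adding those of $\beta\setminus\alpha$, one at a time. Every set on the way is in $\Omega$ and contains $\alpha\cap\beta$, and some step leaves $\cF$. So $\kappa$ is also attained by a pair that differs in one link. Keeping only this pair in the flow out of $\cF$, we obtain from~\eqref{eq:cut}
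\[
\Gamma^{-1}2^\kappa\min_{\cF}\varphi\ \le\ K^2\Gamma\,2^\kappa\max_{\Omega\setminus\cF}\varphi+\frac2T .
\]

List the values of $\varphi$ as $\varphi_1\ge\dots\ge\varphi_K$, and let $\cF$ consist of the first $i$ sets, for $i<K$. The last inequality gives
\[
\varphi_i+1/T\le2K^2\Gamma^2\,(\varphi_{i+1}+1/T).
\]
A set $\alpha$ with $y(\alpha)=M'$ shows that $\varphi_K\le2^{-M'}$, and also $1/T\le2^{-M'}$. Hence $\varphi_1\le(2K^2\Gamma^2)^K\,2^{-M'}$. By the concavity of the logarithm,
\[
\sum_\alpha\mu(\alpha)\bigl(M'-y(\alpha)\bigr)
\le\log\sum_\alpha\mu(\alpha)2^{M'-y(\alpha)}
\le\log\bigl(K2^{M'}\varphi_1\bigr)=O(\eta).
\]
Since $S_t\subseteq\sigma_t$, the left side of~\eqref{eq:follow} is at least $\sum_\alpha\mu(\alpha)y(\alpha)\ge M'-O(\eta)\ge M-O(Y^\gamma)$.
\end{proof}

\begin{theorem}\label{thm:proactive}
For every network $G$, every $b$ and every $\rho<1$ there are $C,c>0$ such that \HWR\ has the following properties against every adversary of type $(b,\rho)$, for all integers $t,x\ge0$:

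(a) $\Pr[Q(t)>x]\le C\exp(-c\sqrt x)$;

(b) with probability at least $1-C\exp(-c\,x^{1/4})$, all packets injected in round $t$ are delivered before round $t+x$.

In particular, \HWR\ has efficiency $1$.
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:follows} and Theorem~\ref{thm:general}. For (b) we may assume that $x$ is large. By (a), outside an event of probability $O(x\exp(-cx^{1/4}))$ we have
\begin{equation}\label{eq:small}
Q(s)\le\sqrt x\qquad\text{for }t\le s\le t+x .
\end{equation}
Let $B=\sqrt x+2m(b+1)$, and let $p$ be one of the at most $m(b+1)$ packets injected in round $t$. Divide the rounds $t+1,\dots,t+x-1$ into $\lfloor(x-1)/2\rfloor$ consecutive pairs, ignoring any round left over. Call a pair \emph{useful} if at its start $p$ is already delivered or $Q>\sqrt x$, or if during the pair $p$ moves or the link for which it waits becomes newly active.

Suppose that at the start of a pair $p$ waits for $e$ and $Q\le\sqrt x$. Then all weights are at most $f_1(B)$ during the pair. Require that in its first round there is no candidate and all reserved links are released. If $p$ has not moved, require that in the second round the tail of $e$ is the only candidate and picks $e$. The pair is then useful, by Lemma~\ref{lem:handshake}. So, whatever the history, each pair is useful with probability at least
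\[
2^{-2n-mf_1(B)}/n=2^{-O(\sqrt{\log x})}\ge x^{-1/4}.
\]
The number of useful pairs therefore dominates a binomial variable of mean $\Theta(x^{3/4})$. By the Chernoff bound, it exceeds $d(B+1)$ except with probability $\exp(-\Theta(x^{3/4}))$.

Suppose that~\eqref{eq:small} holds and that $p$ is not delivered before round $t+x$. In each useful pair, either $p$ moves or a packet ahead of $p$ in the arrival order of its current link does. At most $B$ packets are ahead of $p$ when it reaches a link, and none joins ahead of it later. So there are at most $d(B+1)$ useful pairs. A union bound over $p$ completes the proof.
\end{proof}

\section{Results for reactive hearing control}
\label{sec:reactive}

In this section we show that acknowledgments alone cannot replace the handshake.

\begin{definition}
A protocol is \emph{purely reactive} if it uses no control slots, and a node may transmit only a packet from its queue, addressed to the next node on the route. Arbitrary extra bits may be attached. The sender learns whether the addressee heard the packet, and no other node observes this acknowledgment. Nodes know $n$, their own names and the round number. They have unlimited memory and computing power, and they share an infinite random string.
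\end{definition}

Both lower bounds use networks of the following form. Let $H$ be a directed graph on $\{1,\dots,N\}$ in which every arc $i\to j$ has $i<j$, and let $n>2N$. The network $G(H)$ has \emph{senders} $u_1,\dots,u_N$ and \emph{receivers} $v_1,\dots,v_N$. It has an edge $u_iv_i$ for each $i$ and an edge $u_iv_j$ for each arc $i\to j$. The other $n-2N$ nodes are joined to all receivers, which makes the network connected. The names do not depend on $H$. We call $(u_i,v_i)$ \emph{link $i$}, and say that it \emph{succeeds} when a packet crosses it. A set of these links is feasible exactly when it spans no arc of $H$.

For $S\subseteq\{1,\dots,N\}$ and $0<\lambda\le1$, the \emph{pattern} $(S,\lambda)$ injects a one-hop packet on each link of $S$ in every round $t$ with $\lfloor\lambda(t+1)\rfloor>\lfloor\lambda t\rfloor$. An interval $\tau$ contains at most $\lambda|\tau|+1$ such rounds. So if $S$ is a union of $k$ feasible sets, the pattern has type $(k,k\lambda)$.

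\begin{lemma}\label{lem:causal}
Fix a purely reactive protocol, its random string, and $n$, $N$ and $\lambda$. Under the pattern $(S,\lambda)$ on $G(H)$, the rounds in which link $j$ succeeds are determined by $S\cap\{1,\dots,j\}$ and the arcs of $H$ within $\{1,\dots,j\}$. For a fixed $H$, this remains true if the nodes know $G(H)$.
\end{lemma}

\begin{proof}
Only senders ever hold packets, so only senders transmit. No two senders are adjacent, so they hear no messages. The action of $u_i$ in a round is therefore determined by its own injections and earlier acknowledgments. A packet sent by $u_i$ is heard exactly when no $u_{i'}$ with $i'\to i$ transmits, and every such $i'$ is smaller than $i$. By induction on the round, the actions and acknowledgments of $u_1,\dots,u_j$ are determined by the stated data.
\end{proof}

\subsection{Unknown topology}

By Lemma~\ref{lem:causal}, the links that succeed in a round form an independent set that is chosen on-line, in the order $1,\dots,N$. We apply to it the construction of Halld\'orsson and Szegedy~\cite{HS}.

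\begin{theorem}\label{thm:unknown}
Let $n\ge5$, $N=\lfloor(n-1)/2\rfloor$ and $\ell=\lceil\log N\rceil$, and suppose that $4\ell(2\ell+1)/N<\rho\le1$. For every purely reactive protocol there are an $n$-node network and a pattern of type $(4\ell,\rho)$ for which $\limsup_t\Ex\,Q(t)/t>0$. Hence every purely reactive protocol has efficiency $O(\log^2n/n)$.
\end{theorem}

\begin{proof}
Take $4\ell$ colors. Independently for each $j$, choose a uniformly random set $P_j$ of $2\ell$ colors, and then a uniformly random color $\chi_j\in P_j$. Let $H$ have the arc $i\to j$ when $i<j$ and $\chi_i\notin P_j$. Links of equal color span no arc. So, with $\lambda=\rho/(4\ell)$, the pattern $(\{1,\dots,N\},\lambda)$ has type $(4\ell,\rho)$ for every outcome $H$.

Fix the random string of the protocol and a round. Let $I_j$ indicate that link $j$ succeeds in this round, and let $C_j=\{\chi_i: i<j,\ I_i=1\}$. By Lemma~\ref{lem:causal}, $C_j$ is determined by the pairs $(P_i,\chi_i)$ with $i<j$, and $I_j$ is determined by these pairs together with $P_j$. The successful links span no arc, so $I_j=1$ implies $C_j\subseteq P_j$.

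Given the earlier pairs, the probability that $C_j\subseteq P_j$ is at most $2^{-|C_j|}$. The expected number of $j$ with $I_j=1$ and $|C_j|\ge\ell$ is therefore at most $N2^{-\ell}\le1$.

Next condition on the earlier pairs and on $P_j$, and suppose that $I_j=1$ and $|C_j|<\ell$. The color $\chi_j$ is still uniform in $P_j$, so $\chi_j\notin C_j$ with probability at least $1/2$. When this happens the set of colors of the successful links grows, and it can grow from a size below $\ell$ at most $\ell$ times. So the expected number of $j$ with $I_j=1$ and $|C_j|<\ell$ is at most $2\ell$.

Thus, on average over $H$ and the random string, at most $2\ell+1$ packets are delivered per round. For each $t$, some $H$ then has
\[
\Ex\,Q(t)\ge N\lfloor\lambda t\rfloor-(2\ell+1)t .
\]
There are finitely many graphs $H$, so one of them satisfies this for infinitely many $t$. The theorem follows because $N\lambda>2\ell+1$.
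\end{proof}

\subsection{Known topology}

If the nodes know the network, they can still be uncertain about which links have traffic. We amplify a five-link example by lexicographic products, in the manner of~\cite{BFL}.

Let $H_1$ have the vertices $1,\dots,5$ and the arcs
\[
1\to3,\qquad2\to3,\qquad1\to4,\qquad2\to5,\qquad4\to5 .
\]
The vertices of $H_L$ are the words in $\{1,\dots,5\}^L$, ordered lexicographically. There is an arc from one word to another if their letters at the first position where they differ form an arc of $H_1$.

A \emph{block} of height $j$ consists of all words with a given prefix of length $L-j$. A block $B$ of positive height splits into five blocks $B_1,\dots,B_5$ according to the next letter. The only \emph{scenario} of a block of height $0$ is the block itself. A scenario of a higher block is a union of one scenario from each of $B_1,B_2,B_3$, or of one scenario from each of $B_1,B_2,B_4,B_5$. A set of words is \emph{sparse} if it is contained in a scenario of the block of height $L$.

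The sets $\{1,2\}$, $\{3\}$, $\{1,5\}$ and $\{2,4\}$ span no arc of $H_1$. By induction, a scenario of height $j$ is a union of $2^j$ feasible sets. So every sparse set is a union of $2^L$ feasible sets.

\begin{lemma}\label{lem:blocks}
Fix $\lambda$, $t$, and a purely reactive protocol in which the nodes know $G(H_L)$. There are a sparse set $S$ and a link in $S$ whose expected number of successes in the first $t$ rounds, under the pattern $(S,\lambda)$, is at most $(2/5)^Lt$.
\end{lemma}

\begin{proof}
Let $a$ be the minimum of this expectation over all sparse sets and their links. Run the protocol on all patterns with the same random string. Let $R(C,S)$ be the set of those of the first $t$ rounds in which some link of $S$ succeeds under the pattern $(C\cup S,\lambda)$.

Call $C$ a \emph{context} for a block $B$ if all words of $C$ precede those of $B$, and $C\cup S$ is sparse for every scenario $S$ of $B$. We claim that for every block $B$ of height $j$ and every context $C$ for it, some scenario $S$ of $B$ has
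\[
\Ex|R(C,S)|\ge(5/2)^ja .
\]
For $j=L$ and $C=\emptyset$ this gives $t\ge(5/2)^La$, as required.

For $j=0$ the claim holds by the definition of $a$. For $j>0$, use the induction hypothesis to choose, in this order, scenarios $S_1,\dots,S_5$ of $B_1,\dots,B_5$ for the contexts
\[
C_1=C,\qquad C_2=C\cup S_1,\qquad C_3=C_4=C\cup S_1\cup S_2,\qquad C_5=C_4\cup S_4 .
\]
These are contexts because the union of $C_i\setminus C$ with any scenario of $B_i$ extends to a scenario of $B$. Put $R_i=R(C_i,S_i)$, and consider the scenarios $S'=S_1\cup S_2\cup S_3$ and $S''=S_1\cup S_2\cup S_4\cup S_5$ of $B$. By Lemma~\ref{lem:causal}, adding traffic on later links does not change when the links of $S_i$ succeed. Hence
\[
R(C,S')=R_1\cup R_2\cup R_3,\qquad R(C,S'')=R_1\cup R_2\cup R_4\cup R_5 .
\]
Let $i\to i'$ be an arc of $H_1$. Then $S_i$ and $S_{i'}$ both lie in $S'$ or both lie in $S''$, and every link of $S_i$ has an arc to every link of $S_{i'}$. So $R_i\cap R_{i'}=\emptyset$. It follows that
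\[
|R(C,S')|=|R_1\cup R_2|+|R_3|,\qquad |R(C,S'')|\ge|R_1\cap R_2|+|R_4|+|R_5| .
\]
The two sizes add up to at least $\sum_i|R_i|$, whose expectation is at least $5(5/2)^{j-1}a$. One of $S'$ and $S''$ therefore satisfies the claim.
\end{proof}

\begin{theorem}\label{thm:known}
Let $L\ge1$, $n>2\cdot5^L$ and $(4/5)^L<\rho\le1$. For every purely reactive protocol on the $n$-node network $G(H_L)$, even one in which all nodes know this network, there is a pattern of type $(2^L,\rho)$ for which $\limsup_t\Ex\,Q(t)/t>0$. Hence purely reactive protocols with knowledge of the topology have efficiency $O(n^{-0.138})$.
\end{theorem}

\begin{proof}
Let $\lambda=\rho/2^L$, so that $\lambda>(2/5)^L$. For sparse $S$, the pattern $(S,\lambda)$ has type $(2^L,\rho)$. By Lemma~\ref{lem:blocks}, for each $t$ some sparse $S$ gives $\Ex\,Q(t)\ge\lfloor\lambda t\rfloor-(2/5)^Lt$. One such $S$ does so for infinitely many $t$. For the last statement, take the largest $L$ with $2\cdot5^L<n$, and note that $\log_5(5/4)>0.138$.
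\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Once the transmission policy has to be implemented under actual collisions, the choice of hearing control matters by a factor of nearly $n$. A handshake allows one local protocol to be stable on every radio network at every load below capacity. With only private acknowledgments and unknown topology, no protocol improves on the guarantee of round-robin by more than a factor $O(\log^2 n)$. Table~\ref{tb:summary} collects the bounds.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|}\hline
Hearing control & Topology & Best efficiency on $n$ nodes\\ \hline\hline
proactive, one handshake per round & unknown & $1$\\ \hline
purely reactive & unknown & between $1/n$ and $O(\log^2n/n)$\\ \hline
purely reactive & known & between $1/n$ and $O(n^{-0.138})$\\ \hline
\end{tabular}
\caption{Efficiency under adversarial traffic with fixed routes.}
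\label{tb:summary}
\end{table}

The stability theorems are qualitative. We prove no polynomial bound on their constants, and we make no claim at load exactly $1$. The lower bounds use the fact that a sender learns nothing from the receivers it disturbs, so they do not cover acknowledgments that other nodes can overhear. That intermediate model remains open, as does the right exponent for known topologies.

\appendix

\section{Deterministic transmission policies}
\label{sec:oracles}

In both policies below, nodes know $n$, their own names and the round number.

\paragraph{Round-robin.}
In round $t$, only node $t\bmod n$ may transmit, and it chooses a packet from its whole queue by NTS. This protocol is purely reactive. The transmission policy appears in~\cite{CCK}, and the analysis is the standard one for NTS~\cite{AAFLLK}. We include it to justify the entries $1/n$ in Table~\ref{tb:summary}.

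\begin{lemma}
Round-robin keeps $Q(t)$ bounded against every adversary of type $(b,\rho)$ with $\rho\le1/n$.
\end{lemma}

\begin{proof}
Let $B_0=0$ and $B_k=n(B_{k-1}+b+1)$. We show by induction on $k$ that at most $B_k$ packets have hop index at most $k$ at the start of any round $t$. Fix a node $v$, and let $s\le t$ be the last round at whose start $v$ holds no such packet. In rounds $s,\dots,t-1$, node $v$ sends at least $(t-s)/n-1$ of them.

Each such packet that enters the queue of $v$ in these rounds either had hop index less than $k$ at the start of round $s$, or was injected since then. A feasible set contains at most one link leaving $v$, so by~\eqref{eq:adv} there are at most $\rho(t-s)+b$ packets of the second kind. Thus $v$ holds at most $B_{k-1}+b+1$ such packets at the start of round $t$. Summing over $v$ completes the induction, and $Q(t)\le B_d$.
\end{proof}

\paragraph{Flooded weights.}
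This policy uses one control slot per round, in which only node $t\bmod n$ may transmit. A \emph{sweep} consists of $n$ consecutive rounds, and a \emph{phase} of $n^3+1$ sweeps.

At the start of a phase, the tail of each link $e$ records $\lfloor w_e\rfloor$, which is $1$ by default if no packet waits for $e$. In the first sweep each node announces its name, and so each node learns its neighbors. Then $n$ sweeps are given to each ordered pair $(u,v)$. In these sweeps the nodes flood from $u$ the record of the link $(u,v)$, or $0$ if there is no such link.

At the end of the phase all nodes know $G$ and all the records. They compute the same feasible set of maximum recorded weight, using exhaustive search with a fixed rule for ties. In each round of the next phase, every link of this set that has a waiting packet carries one chosen by NTS. No packet is sent in the first phase.

\begin{theorem}\label{thm:flood}
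For every network, every $b$ and every $\rho<1$, the policy of flooded weights keeps $Q(t)$ bounded in every execution against an adversary of type $(b,\rho)$.
\end{theorem}

\begin{proof}
Consider a window. If $Y$ exceeds a suitable constant, the window starts after the first phase. The records used in a round $t$ of the window are at most two phases old. Each $Q_{e,k}$ changes by $O(1)$ in that time. By~\eqref{eq:sub}, the record of $e$ differs from the current $w_e$ by $O(1)$, and by Lemma~\ref{lem:weights} it differs from $y_e$ by $O(\eta)$. So the chosen set $\sigma$ has $y(\sigma)\ge M-O(\eta)$.

A link of $\sigma$ with no waiting packet has $w_e=1$, and hence $y_e\le\eta+1$. Therefore $y(\sigma_t)\ge M-O(\eta)$ in every round of the window. The protocol follows the weights surely, and Theorem~\ref{thm:general} applies.
\end{proof}

\end{document}
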